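# Exact Global Balancing without Overlap: How Many Features Must Be Dropped?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global balancing reweights a training sample so that its $p$ binary features become pairwise independent. The guarantee of exact balance given by Kuang et al. (2018) requires all $2^p$ feature vectors to be observed. When some are missing, exact balance can be impossible unless the dimension is reduced. In this paper, we ask how many features must be dropped, in the worst case, before the rest can be balanced exactly. If a fraction $\delta\le 1/2$ of the feature vectors is observed and the weights may change the marginals, we prove that dropping $(2/\delta)^{O(1)}$ suitably chosen features is enough, whatever $p$ is. For $p\ge\delta^{-4}$ we construct data in which $\Omega(1/\delta)$ features must be dropped, so polynomial growth cannot be avoided. For $k$-wise independence with fixed $k$, the upper bound persists and the lower bound rises to $\Omega(\delta^{-(k-1)})$ when $p\ge\delta^{-2k}$. We also treat $n$ observations obtained from independent uniform features by an arbitrary selection rule with a fixed, sufficiently small acceptance rate. There the worst-case number is $\Theta(\sqrt p+p/\log n)$ for $p^{k+1}\le n\le 2^{(1-\varepsilon)p}$, with $\varepsilon>0$ fixed.

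## 1 Introduction

A model trained in one environment often relies on correlations among features that disappear in another. One remedy is to reweight the training data until these correlations are gone. Kuang et al. (2018) proposed global balancing for this purpose. Each binary feature takes a turn as the treatment, and one vector of sample weights must balance the other features for all of these treatments at once.

Their analysis is organized around which feature vectors, or *cells*, occur in the data. If every cell occurs, inverse-frequency weights give exact balance. Otherwise they express the maximum imbalance through the number of missing cells, using weights that equalize the observed cells. Their expression is positive as soon as one cell is missing, and it takes its largest possible value when half are missing. They therefore reduce the dimension before balancing, but they do not determine how much reduction is needed.

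In this paper, we study this question for optimal weights and for the simplest kind of reduction, which is to drop features. Suppose that a fraction $\delta$ of the cells is observed. Two familiar facts suggest very different answers. For constant $\delta$, the Sauer–Shelah lemma restores full support on about half of the features, and in general no more. On the other hand, if the observed cells form an affine subspace over $\mathbb F_2$, dropping $\log_2(1/\delta)$ features is enough.

The true worst case is polynomial in $1/\delta$. The reason is that global balancing leaves the weighted marginals free. Shrinking the variances of the features removes obstacles that would otherwise cost about $\sqrt p$ features. However, a small set of missing cells, arranged as a covering code, limits how far the variances can shrink.

Our contributions are the following. Throughout, the order of balance $k\ge2$ is fixed, and $k=2$ is ordinary global balancing.

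- We prove that any data set containing a fraction $\delta$ of the cells can be balanced exactly on all but $(2/\delta)^{O(1)}$ features (Theorem 3).
- For $\delta\le1/2$ and $p\ge\delta^{-2k}$, we construct such data sets in which $\Omega(\delta^{-(k-1)})$ features must be dropped (Theorem 6). For $k=2$, dropping fewer leaves the balancing loss above an absolute constant.
- For samples selected from independent uniform features at a small constant acceptance rate, we give matching bounds $\Theta(\sqrt p+p/\log n)$ in the range $p^{k+1}\le n\le2^{(1-\varepsilon)p}$ (Theorems 8 and 9).

Section 2 discusses earlier work. Section 3 states the problem and the procedure that chooses the marginals. Section 4 gives the bounds, Section 5 discusses their scope, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

Three lines of work are relevant: stable learning, supports of $k$-wise independent distributions, and the structure of dense subsets of the cube.

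In stable learning, Xu et al. (2022) analyzed independence-driven weights under a strictly positive density. Kuang et al. (2020) obtained balance by subsampling. Yu et al. (2023) combined reweighting with variable selection because perfect independence is hard to reach in finite samples. These papers do not bound the number of features that can be balanced exactly when cells are missing.

The closest work is that of Austrin and Håstad (2011). They showed that large enough random subsets of the cube support $k$-wise uniform distributions, and that every subset of density at least $32/33$ supports a pairwise uniform one. We use their method of combining a separating polynomial with hypercontractivity. O'Donnell and Zhao (2018) bounded the distance to $k$-wise uniformity, but their correction may leave the support. Boppana et al. (2019) found how much uniform independence a band of Hamming weights supports. Such a band is one of the two ingredients of our lower bound. These results prescribe the marginals, and they do not give exact independence inside an arbitrary set of small density.

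For arbitrary dense sets, Sauer (1972) and Shelah (1972) give full support on about half of the coordinates. Fixing a few coordinates makes a dense set approximately uniform in various senses (Göös et al., 2016; Hązła et al., 2018). Random restrictions serve a similar purpose in Bhangale et al. (2023). Our procedure combines these two kinds of density increment. Its analysis borrows the treatment of influential variables from Diakonikolas et al. (2014) and the replacement argument of Mossel et al. (2010). The sample-size upper bound adapts the greedy removal of influential variables of Kahn et al. (1988) and the noise sensitivity theorem of Benjamini et al. (1999). To our knowledge, neither exact independence on all but a bounded number of coordinates nor a polynomial lower bound on that number was known.

## 3 Problem and Our Algorithm

### 3.1 Problem Formulation

We code the features as $\pm1$. Let $A\subseteq\{\pm1\}^p$ be the set of observed cells, and call $|A|/2^p$ its **coverage**. Nonnegative sample weights that sum to one define a distribution $\nu$ on $A$, and every distribution on $A$ arises in this way.

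| Symbol | Meaning |
|---|---|
| $n$, $p$ | Number of observations and of features |
| $A$ | Observed cells |
| $J$, $T$ | Dropped features and kept features |
| $\nu$ | Weighted distribution of the features |
| $U$, $Q$ | Uniform distribution and a product distribution |
| $k$ | Order of balance |

If the features in $T$ are non-constant under $\nu$, the global balancing loss of Kuang et al. (2018) on $T$ is

$$
L_T(\nu)=\sum_{j,l\in T,\ j\ne l}\Delta_{jl}^2,
$$

where

$$
\Delta_{jl}=\nu(X_l=1\mid X_j=1)-\nu(X_l=1\mid X_j=-1)=\frac{\operatorname{Cov}(X_j,X_l)}{\operatorname{Var}X_j}.
$$

The loss vanishes exactly when these features are pairwise independent.

More generally, we say that $\nu$ **balances $T$ to order $k$** if every feature in $T$ is non-constant and any $k$ or fewer of them are independent. Nothing is required of the dropped features. Let $d_k(A)$ be the least value of $p-|T|$ for which some distribution on $A$ balances $T$ to order $k$.

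**Problem 1 (Balancing with Missing Cells).** **Given** $p$, $k$ and $\delta$, **find** the largest value of $d_k(A)$ over all sets $A$ of coverage at least $\delta$.

Logarithms are natural unless a base is shown. Positive constants $c$ and $C$ depend only on $k$ unless stated otherwise.

### 3.2 The Algorithm

The algorithm chooses a product distribution $Q$ whose moments the weights will match. Its input is a function $a:\{\pm1\}^p\to[0,1]$ with $E_Ua\ge\delta$. For Problem 1, $a$ is the indicator of $A$.

Call a feature *free* if it is non-constant under $Q$. For a set $S$ of free features and $y\in\{\pm1\}^S$, let $Q_y$ be $Q$ conditioned on $X_S=y$. For a sign vector $z$, let $Q_{y,z}$ be obtained from $Q_y$ by replacing the law of each remaining free feature $j$ with the equal mixture of that law and the point mass at $z_j$. Set

$$
\kappa=\frac{9^{-k}}{20},\qquad \epsilon_0=\frac{\kappa^2}{3\cdot4^{4k}},
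$$

and let $B=B(k)$ be the large constant chosen in Appendix A.

**Algorithm 1 (Fix and Shrink).**

1. Start with $Q=U$ and $q=1/2$.
2. As long as possible, apply one of the following steps with some $|S|\le q^{-B}$ and $y\in\{\pm1\}^S$. The set $S$ may be empty.
   - *Fix.* If $E_{Q_y}a\ge(1+q^B)E_Qa$, replace $Q$ by $Q_y$.
   - *Shrink.* If $E_{Q_{y,z}}a\ge(1+\epsilon_0)E_Qa$ for some $z$, replace $Q$ by $Q_{y,z}$ and $q$ by $q/2$.
3. Return $Q$, and drop the features that are constant under it.

At every stage, each free feature takes each of its values with probability at least $q$. Once $Q$ is known, the weights solve a linear feasibility problem: they must match the moments of $Q$ up to degree $k$.

## 4 Theoretical Analysis

We first show that this feasibility problem has a solution. We then prove the lower bound and turn to random samples.

### 4.1 Analysis on Upper Bound

**Lemma 1.** Algorithm 1 stops with $E_Qa\ge\delta$, with $q\ge(\delta/2)^C$, and with at most $(2/\delta)^C$ constant features.

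*Proof.* The quantity $E_Qa$ starts at $\delta$ or more, increases at each step, and never exceeds $1$. Hence there are at most $\log(1/\delta)/\log(1+\epsilon_0)$ shrink steps, so throughout the run

$$
q\ge q_*:=\tfrac12\,\delta^{\log2/\log(1+\epsilon_0)}.
$$

There are then at most $\log(1/\delta)/\log(1+q_*^B)$ fix steps. Each step of either kind makes at most $q_*^{-B}$ features constant. ∎

The bounds are polynomial because the gain $\epsilon_0$ of a shrink step does not depend on $q$. The main task is to show that this constant threshold is fine enough, although the hypercontractive constants of $Q$ deteriorate as $q\to0$.

**Proposition 2.** Let $Q$ be the output of Algorithm 1. Every polynomial $f$ of degree at most $k$ in the free features with $E_Qf=0$ satisfies

$$
E_Q\big[a\,\mathbf 1\{f\ge0\}\big]\ge(\delta/2)^C .
$$

*Proof.* See Appendix A. ∎

**Theorem 3.** For each $k\ge2$ there is a constant $C$ such that every $A\subseteq\{\pm1\}^p$ of coverage at least $\delta>0$ satisfies

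$$
d_k(A)\le(2/\delta)^C .
$$

The weights can be chosen so that the dropped features are constant and each kept feature takes each value with probability at least $(\delta/2)^C$.

*Proof.* Run Algorithm 1 with $a=\mathbf 1_A$. Let $\phi(x)$ list the multilinear monomials of degrees $1,\dots,k$ in the free features. Suppose that $E_Q\phi$ lies outside the convex hull of $\phi(A\cap\operatorname{supp}Q)$. A separating hyperplane gives a polynomial $f$ of degree at most $k$ with $E_Qf=0$ and $f<0$ on $A\cap\operatorname{supp}Q$. This contradicts Proposition 2.

Hence some distribution $\nu$ on $A\cap\operatorname{supp}Q$ has $E_\nu\phi=E_Q\phi$. Any $k$ free features then have the same joint law under $\nu$ as under $Q$. Lemma 1 gives the stated bounds. ∎

Kuang et al. (2018) use balance to separate stable features $\mathbf S$ from noisy ones, under the assumption that the law of the outcome $Y$ given all features is a fixed function $P(y\mid s)$ of $\mathbf S$. When there are few stable features, their conclusion holds for each noisy feature without full coverage.

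**Proposition 4.** Suppose that there are at most $k-1$ stable features, and let $\nu$ be given by Theorem 3. Under $\nu(x)P(y\mid s)$, each individual noisy feature is independent of $Y$.

*Proof.* The dropped features are constant. A kept noisy feature and the kept stable features number at most $k$, so they are independent. Thus each noisy feature is independent of $\mathbf S$, and therefore of $Y$. ∎

### 4.2 Analysis on Lower Bound

We combine two patterns of missing cells. One forces the total variance of the features to be large, and the other forces it to be small.

Let $t\ge3$ be such that $t+1$ is a power of two, and let $H\subseteq\{\pm1\}^t$ be the Hamming code. It has density $1/(t+1)$, and every point is within Hamming distance one of it. Put $r=k-1$. On a *block* of $rt$ features, the product code $H^r$ has density $(t+1)^{-r}$, and every point is within distance $r$ of it.

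**Lemma 5.** If $\nu$ balances a block to order $k$ and gives no mass to $H^r$, then the variances of the features in the block sum to at least $2$.

*Proof.* Let $z_l$ be a most likely value of $X_l$, and let $q_l=\nu(X_l\ne z_l)\in(0,1/2]$. Some codeword differs from $z$ exactly on a set $S$ with $|S|\le k-1$. By independence, the event $E$ that $X_j\ne z_j$ for all $j\in S$ has positive probability.

The codeword has no mass, so on $E$ some feature of the block outside $S$ also differs from $z$. Each such feature is independent of $E$. Therefore

$$
1\le\sum_{l\notin S}\nu(X_l\ne z_l\mid E)=\sum_{l\notin S}q_l. \tag{1}
$$

Finally, $\operatorname{Var}X_l=4q_l(1-q_l)\ge2q_l$. ∎

**Theorem 6.** For each $k\ge2$ there is $c>0$ such that, for all $p\ge1$ and $0<\delta\le1/2$, some $A\subseteq\{\pm1\}^p$ of coverage at least $\delta$ satisfies

$$
d_k(A)\ge c\,\min\big\{\delta^{-(k-1)},\ p^{(k-1)/(2k)}\big\}.
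$$

*Proof.* Take $N=(t+1)^r\ge4$ disjoint blocks, occupying the first $M=Nrt\le p$ features. For signs $\sigma_1,\dots,\sigma_M$, define

$$
A=\Big\{x:\ \text{no block of }x\text{ lies in }H^r,\quad \Big|\sum_{j\le M}\sigma_jx_j\Big|\le\tfrac12\sqrt N\Big\}. \tag{2}
$$

*Coverage.* The first condition has probability $(1-1/N)^N\ge1/4$ under $U$. For $1\le w\le\sqrt M$, a sum of $M$ independent uniform signs lies in $[-w,w]$ with probability at least an absolute constant times $w/\sqrt M$. Averaging over uniform $\sigma$ therefore shows that some choice of signs gives coverage at least $c_1/\sqrt t$, where $c_1=c_1(k)>0$.

*Dropped features.* Suppose that a distribution $\nu$ on $A$ balances $T$ to order $k$, and that fewer than $\sqrt N/2$ features are dropped. Let

$$
Z=\sum_{j\in T,\ j\le M}\sigma_jX_j .
$$

By (2), $|Z|<\sqrt N$ on $A$, so $\operatorname{Var}Z<N$. On the other hand, $\sqrt N/2\le N/4$, so at least $3N/4$ blocks lie entirely in $T$. Pairwise independence and Lemma 5 give $\operatorname{Var}Z\ge3N/2$, a contradiction. Hence

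$$
d_k(A)\ge\tfrac12\sqrt N=\tfrac12(t+1)^{(k-1)/2}.
$$

*Choice of $t$.* Let $R=\min\{(c_1/\delta)^2,(p/r)^{1/k}\}$. If $R\ge4$, let $t+1$ be the largest power of two not exceeding $R$. Then $M\le p$, the coverage is at least $\delta$, and $t+1\ge R/2$ gives the bound. If $R<4$, the claimed bound is at most $1$ for small enough $c$, and $A=\{x:x_1=1\}$ suffices. ∎

Theorems 3 and 6 show that the answer to Problem 1, maximized over $p$, is $\delta^{-\Theta(1)}$ as $\delta\to0$. They also show that the exponent must grow with the order of balance. For $k=2$, the lower bound remains valid when a small positive loss is allowed.

**Proposition 7.** Let $k=2$ and let $A$ be the set (2). If fewer than $\sqrt N/2$ features are dropped, then $L_T(\nu)>1/64$ for every distribution $\nu$ on $A$ under which the kept features are non-constant.

*Proof.* See Appendix B. ∎

### 4.3 Analysis on Sample Size

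Constant coverage needs on the order of $2^p$ observations. For smaller samples, we use a general form of the biased sample selection in the experiments of Kuang et al. (2018).

**Assumption 1 (Selection).** The $n$ observations are independent draws from $P(x)=a(x)2^{-p}/E_Ua$, where $a:\{\pm1\}^p\to[0,1]$ has acceptance rate $E_Ua\ge\delta$.

The rule $a$ is otherwise arbitrary. It may vanish on most cells, so overlap may fail. Let $A_n$ be the set of observed cells. Below, "with high probability" means with probability tending to one as $p\to\infty$, uniformly over the stated choices of $a$ and $n$.

**Theorem 8.** Fix $k\ge2$ and $\delta\in(0,1]$. Under Assumption 1, the following hold with high probability.

1. If $n\ge p^{k+1}$, then $d_k(A_n)\le C_{k,\delta}\,(\sqrt p+p/\log n)$. The kept features can be given uniform marginals.
2. There is $\varepsilon_{k,\delta}>0$ such that, if $n\ge2^{(1-\varepsilon_{k,\delta})p}$, then $d_k(A_n)\le(2/\delta)^C$.

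*Proof.* See Appendix C. ∎

**Theorem 9.** For each $\varepsilon\in(0,1)$ there are $\delta_\varepsilon,c_\varepsilon>0$ with the following property. For all large $p$, there is a selection rule with acceptance rate at least $\delta_\varepsilon$ such that, for $2\le n\le2^{(1-\varepsilon)p}$, with high probability

$$
d_2(A_n)\ge c_\varepsilon\,(\sqrt p+p/\log n).
$$

*Proof.* See Appendix D. ∎

Since $d_k\ge d_2$, the two theorems match for every fixed $\delta\le\delta_\varepsilon$. The worst case has three regimes, with constants depending on $k$, $\delta$ and $\varepsilon$.

| Sample size | Features that must be dropped |
|---|---|
| $p^{k+1}\le n\le e^{\sqrt p}$ | $\Theta(p/\log n)$ |
| $e^{\sqrt p}\le n\le2^{(1-\varepsilon)p}$ | $\Theta(\sqrt p)$ |
| $n\ge2^{(1-\varepsilon_{k,\delta})p}$ | $O(1)$ |

Thus a polynomial sample already balances all but a vanishing fraction of the features. In the middle regime, further data change the answer by at most a constant factor. The final improvement needs many observations to lie close together, because only then can the weights shrink the variances.

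## 5 Discussion

**Free marginals are essential.** The band $\{|\sum_jx_j|\le\sqrt p/4\}$ has coverage bounded away from zero for large $p$. If $d$ features are dropped and the rest are pairwise independent and uniform, then the variance of their sum gives $\sqrt{p-d}\le\sqrt p/4+d$. So uniform marginals, which inverse-frequency weights produce under full coverage, cost $\Omega(\sqrt p)$ features at every sample size.

**Full independence costs much more.** A Hamming ball of radius $\lfloor p/2\rfloor$ has coverage at least $1/2$, but it has full support on no set of more than $p/2$ features. Theorem 3 therefore fails for mutual independence.

**The lower bounds do not concern the maximum imbalance.** Under the uniform distribution on $A$, the relative entropies of disjoint pairs of features, measured from the uniform law, sum to at most $\log(1/\delta)$. Drop a maximal family of disjoint pairs with relative entropy above a small multiple of $\eta^2$. This removes $O(\eta^{-2}\log(1/\delta))$ features, and by Pinsker's inequality it leaves every $|\Delta_{jl}|\le\eta$. Proposition 7 shows that making the summed loss small, which is the aim of the balancing regularizer, can require exponentially more features to be dropped.

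**What is not proved.** The exponent of $1/\delta$ remains open. Our lower bound is $k-1$, and our proof of Theorem 3 gives $e^{O(k)}$. The upper bounds are existence results, and we make no claim about running time or the variance of the weights. The dropped features may include stable ones.

## 6 Conclusion

In this paper, we studied how far exact global balancing extends beyond full coverage. For a fixed order of balance, an arbitrary fraction $\delta$ of the cells suffices to balance all but polynomially many features in $1/\delta$. A covering code combined with a narrow band shows that polynomially many are necessary. Under selection from independent uniform features at a small constant acceptance rate, we also determined the worst-case number up to constants, from polynomial sample sizes to $2^{(1-\varepsilon)p}$.

## Appendix A. Proof of Proposition 2

Let $Q$ be a product distribution whose free features take each value with probability at least $q$, and let $\xi_j$ be the standardized free features. Norms are taken under $Q$. Write $g=\sum_R\hat g(R)\prod_{j\in R}\xi_j$, and define the influence $I_j(g)=\sum_{R\ni j}\hat g(R)^2$. If $g$ has degree at most $k$, then $\sum_jI_j(g)\le k\|g\|_2^2$.

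We use hypercontractivity (O'Donnell, 2014, Theorems 9.21 and 10.21). For $g$ of degree at most $\ell$ and $s\ge2$,

$$
\|g\|_s\le(s/q)^{\ell/2}\|g\|_2,\qquad\text{and}\qquad \|g\|_s\le(s-1)^{\ell/2}\|g\|_2\ \text{ if }Q=U. \tag{3}
$$

We also use two consequences of Hölder's inequality. For a random variable $Z$ that is not almost surely zero and for $u>0$,

$$
E|Z|\ge\frac{(EZ^2)^{3/2}}{(EZ^4)^{1/2}},\qquad\text{and}\qquad EZ_+\ge2u\ \Longrightarrow\ \Pr(Z\ge u)\ge\frac{u^2}{EZ^2}. \tag{4}
$$

Call a distribution $\nu$ with density $\varphi=d\nu/dQ$ *close to $Q$* if $\sum_{1\le|R|\le4k}\hat\varphi(R)^2\le\kappa^2$. In that case $|E_\nu h-E_Qh|\le\kappa\|h\|_2$ for every $h$ of degree at most $4k$.

**Lemma 10.** Let $\nu$ be close to $Q$. If $g$ has degree at most $k$, $E_Qg=0$, $\|g\|_2=1$ and $\|g\|_8\le3^k$, then $\nu(g\ge\kappa)\ge\kappa^2/2$.

*Proof.* Applying closeness to $g$, $g^2$ and $g^4$ gives

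$$
|E_\nu g|\le\kappa,\qquad \tfrac12\le E_\nu g^2\le2,\qquad E_\nu g^4\le2\cdot81^k .
$$

By (4), $E_\nu|g|\ge9^{-k}/4=5\kappa$. Hence $E_\nu g_+\ge2\kappa$, and (4) gives the claim. ∎

**Lemma 11.** There is $B_0=B_0(k)$ such that, if $g$ has degree at most $k$, $\|g\|_2=1$ and $\max_jI_j(g)\le q^{B_0}$, then $\|g\|_8\le3^k$.

*Proof.* Replace the $\xi_j$ by independent uniform signs, one at a time. At step $j$, write $g=g_0+\xi_jg_1$, where $g_0$ and $g_1$ do not involve $\xi_j$. Then $\|g_0\|_2\le1$ and $\|g_1\|_2^2=I_j(g)$.

In the expansion of $Eg^8$, the terms of order at most two in $\xi_j$ do not change. Since $|\xi_j|\le q^{-1/2}$, Hölder's inequality and (3) bound the change in the other terms by $2^9q^{-4}(8/q)^{4k}I_j(g)^{3/2}$. After all replacements, the eighth moment is at most $7^{4k}$. Therefore

$$
E_Qg^8\le7^{4k}+2^9q^{-4}(8/q)^{4k}\,k\,q^{B_0/2}.
$$

As $q\le1/2$, a large $B_0$ makes this at most $7^{4k}+1\le3^{8k}$. ∎

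*Proof of Proposition 2.* Let $Q$ and $q$ be the final values in Algorithm 1. If $f=0$, the claim follows from $E_Qa\ge\delta$. Otherwise assume $\|f\|_2=1$, and put

$$
u=\frac\kappa6\Big(\frac q4\Big)^k,\qquad \theta=\frac{q^{B_0}u^2}{4}.
$$

The constant $B$ is chosen so that, for all $0<q\le1/2$,

$$
\frac{q^B}{\epsilon_0}\le\frac{u^2}8,\qquad \frac{(4/q)^{2k}k^2q^B}{\theta^2}\le\frac{u^2}8. \tag{5}
$$

Let $S=\{j:I_j(f)>kq^B\}$, so that $|S|\le q^{-B}$. Draw $y$ from the law of $X_S$ under $Q$. Let $f_y$ be the restriction of $f$, and let $m(y)$ and $\sigma(y)$ be its mean and standard deviation under $Q_y$. Call $y$ *good* if

- (i) $m(y)+\kappa\sigma(y)\ge u$;
- (ii) $E_{Q_y}a\ge(1-\epsilon_0)E_Qa$;
- (iii) $I_j(f_y)\le\theta$ for every free $j\notin S$.

*Step 1: good values have probability at least $u^2/4$.* Let $Z=m+\kappa\sigma$. Since $Em=0$, we have $EZ_+\ge\frac12E|m|$ and $EZ_+\ge\kappa E\sigma$. By (3) and (4),

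$$
3EZ_+\ge\kappa E(|m|+\sigma)\ge\kappa\|f\|_1\ge\kappa(q/4)^k=6u .
$$

Also $EZ^2\le2E(m^2+\sigma^2)=2$. So (i) has probability at least $u^2/2$.

No fix step applies, so $1+q^B-E_{Q_y}a/E_Qa$ is nonnegative. Its mean is $q^B$. By Markov's inequality and (5), condition (ii) fails with probability at most $u^2/8$.

For $j\notin S$, write $f=f_0+\xi_jf_1$. Then $I_j(f_y)=E[f_1^2\mid y]$, so

$$
E\,I_j(f_y)^2\le Ef_1^4\le(4/q)^{2k}I_j(f)^2 .
$$

The sum of these bounds over $j\notin S$ is at most $(4/q)^{2k}k^2q^B$. By Markov's inequality and (5), condition (iii) also fails with probability at most $u^2/8$.

*Step 2: for good $y$, the distribution $\nu_y$ with density $\varphi=a/E_{Q_y}a$ is close to $Q_y$.* Consider

$$
F(z)=E_{Q_{y,z}}\varphi=\sum_R2^{-|R|}\hat\varphi(R)\prod_{j\in R}\xi_j(z_j).
$$

No shrink step applies, so by (ii)

$$
0\le F\le\frac{1+\epsilon_0}{1-\epsilon_0}\le1+3\epsilon_0 .
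$$

For $z\sim Q_y$, the mean of $F$ is $1$, and hence its variance is at most $3\epsilon_0$. It follows that $\sum_{1\le|R|\le4k}\hat\varphi(R)^2\le4^{4k}\cdot3\epsilon_0=\kappa^2$.

*Step 3: for good $y$, we have $\nu_y(f_y\ge0)\ge\kappa^2\delta/2$.* Suppose first that $\sigma\ge u/2$. By (iii), the polynomial $g=(f_y-m)/\sigma$ has all influences at most $q^{B_0}$. Lemmas 10 and 11 give $\nu_y(g\ge\kappa)\ge\kappa^2/2$. On this event $f_y\ge u$, by (i).

Suppose instead that $\sigma<u/2$. Then (i) gives $m>\sigma$, and closeness gives $E_{\nu_y}f_y\ge m-\kappa\sigma\ge m/2$. By (ii), $\varphi\le2/\delta$, so $E_{\nu_y}f_y^2\le4m^2/\delta$. The Cauchy–Schwarz inequality yields $\nu_y(f_y\ge0)\ge\delta/16\ge\kappa^2\delta/2$.

For good $y$ we also have $E_{Q_y}a\ge\delta/2$. Combining the steps,

$$
E_Q\big[a\,\mathbf 1\{f\ge0\}\big]\ge\frac{u^2}4\cdot\frac\delta2\cdot\frac{\kappa^2\delta}2 .
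$$

The lower bound on $q$ in Lemma 1 completes the proof. ∎

## Appendix B. Proof of Proposition 7

Here $N=t+1$. Suppose that $L=L_T(\nu)\le1/64$, and define $z_l$, $q_l$ and $Z$ as in Section 4.2. As before, $\operatorname{Var}Z<N$, and at least $3N/4$ blocks lie entirely in $T$.

In each such block, the set $S$ in the proof of Lemma 5 is empty or a singleton $\{j\}$, and the inequality in (1) still holds. If $S=\{j\}$, then

$$
\nu(X_l\ne z_l\mid X_j\ne z_j)\le q_l+|\Delta_{jl}| .
$$

Summing over these blocks introduces at most $Nt\le N^2$ distinct terms $|\Delta_{jl}|$, whose total is at most $N\sqrt L\le N/8$. Hence $\sum_lq_l\ge5N/8$, and

$$
V:=\sum_{j\in T,\ j\le M}\operatorname{Var}X_j\ge\frac{5N}4 .
$$

We have $\operatorname{Cov}(X_j,X_l)^2=\Delta_{jl}\Delta_{lj}\operatorname{Var}X_j\operatorname{Var}X_l$ and $\sum_{j\ne l}\Delta_{jl}\Delta_{lj}\le L$. By the Cauchy–Schwarz inequality, the covariances contribute at most $\sqrt L\,V$ in absolute value to $\operatorname{Var}Z$. Thus $\operatorname{Var}Z\ge\frac78\cdot\frac54N>N$, a contradiction. ∎

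## Appendix C. Proof of Theorem 8

We use the following result of Hayakawa et al. (2023). Suppose that every closed halfspace containing a point $v\in\mathbb R^D$ has probability at least $\gamma>0$. Then the convex hull of $\lceil3D/\gamma\rceil$ independent draws contains $v$ with probability at least $1/2$.

**Lemma 12.** Fix $\gamma>0$. Let $Q$ be a product distribution on $\{\pm1\}^T$ with non-constant features. Let $\mu$ be a measure of mass at most one such that $\mu(f\ge0)\ge\gamma$ for all $f$ of degree at most $k$ with $E_Qf=0$. Suppose that the marginal $P_T$ satisfies $P_T\ge\lambda\mu$ pointwise, and that $n\lambda/p^k\to\infty$. Then with high probability some sample weights balance $T$ to order $k$, with the marginals of $Q$.

*Proof.* Retain each observation $x$ independently with probability $\lambda\mu(x_T)/P_T(x_T)$. The number retained is binomial with mean at least $n\lambda\gamma$. Given this number, the retained $x_T$ are independent draws from the normalization of $\mu$.

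Apply the quoted result to the vector $\phi$ of monomials of degrees $1,\dots,k$, with $v=E_Q\phi$ and $D\le kp^k$. The number of disjoint batches of size $\lceil3D/\gamma\rceil$ tends to infinity in probability. So with high probability one batch has $v$ in its convex hull. ∎

The next lemma is a simple quantitative form of the theorem of Benjamini et al. (1999). Let $\partial_jF$ be half the difference between the values of $F$ at $x_j=1$ and at $x_j=-1$.

**Lemma 13.** For $F:\{\pm1\}^T\to[0,1]$ and $\ell\ge1$, under the uniform distribution,

$$
\sum_{1\le|R|\le\ell}\hat F(R)^2\le3^\ell\Big(\sum_j\|\partial_jF\|_1^2\Big)^{1/2}.
$$

*Proof.* Let $g_j=E[\partial_jF\mid x_i,\ i<j]$. Then $F-EF=\sum_jx_jg_j$ is an orthogonal sum, so $\sum_j\|g_j\|_2^2\le1$. Let $h_j$ be the part of $g_j$ of degree less than $\ell$. The left side of the claim equals $\sum_j\|h_j\|_2^2$. By (3),

$$
\|h_j\|_2^2=E[h_jg_j]\le\|h_j\|_4\|g_j\|_{4/3}\le3^{\ell/2}\|h_j\|_2\|g_j\|_{4/3}.
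$$

Therefore $\|h_j\|_2^2\le3^\ell\|g_j\|_{4/3}^2\le3^\ell\|g_j\|_1\|g_j\|_2$. Now use $\|g_j\|_1\le\|\partial_jF\|_1$, sum over $j$, and apply the Cauchy–Schwarz inequality. ∎

*Proof of part 1.* Set

$$
\zeta=\frac{\kappa^2\delta}4,\qquad s=\Big\lfloor\frac{\log n}{(2k+2)\log(1/\zeta)}\Big\rfloor,\qquad d=K\Big(\sqrt p+\frac ps\Big),
$$

where $K=K(k,\delta)\ge1$ is chosen below. For large $p$ we have $s\ge2$. Let $a_J$ be the uniform average of $a$ over the features in $J$, and let $F_J=a_J^{1/s}$. Then $\delta\le E_UF_J\le1$.

Starting from $J=\emptyset$, add a feature to $J$ whenever this increases $E_UF_J$ by more than $1/d$. The process stops with $|J|\le d$. Let $T$ be the complement of $J$, and write $F=F_J$.

To relate the gain from adding $j$ to $\partial_jF$, consider

$$
G(v)=\Big(\frac{(1+v)^s+(1-v)^s}2\Big)^{1/s}-1,\qquad0\le v\le1 .
$$

For $v\le1/s$, the binomial theorem gives $G(v)\ge s^{-1}\log(1+s^2v^2/4)\ge sv^2/5$. Since $G$ is convex and $G(0)=0$, it follows that $G(v)\ge\frac15\min\{sv^2,v\}$ on $[0,1]$.

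At the two ends of an edge in direction $j\in T$, the function $F$ takes values $m\pm|\partial_jF|$ with $m\le1$. The gain on this edge is $g=F_{J\cup\{j\}}-m$. It equals $mG(|\partial_jF|/m)$, or $0$ if $m=0$. Hence

$$
|\partial_jF|\le5g+\sqrt{5g/s}.
$$

The stopping rule gives $Eg\le1/d$. By Jensen's inequality,

$$
\sum_{j\in T}\|\partial_jF\|_1^2\le\frac{50p}{d^2}+\frac{10p}{sd}\le\frac{60}K .
$$

Choose $K$ so that $3^{4k}\sqrt{60/K}\le\kappa^2\delta^2$. By Lemma 13, the distribution $\nu$ on $\{\pm1\}^T$ with density $F/E_UF$ is close to $U$. By (3) and Lemma 10, $\nu(f\ge0)\ge\kappa^2/2$ for every $f$ of degree at most $k$ with $E_Uf=0$.

Let $\mu$ be the restriction of $\nu$ to $\{F\ge\zeta\}$. This removes mass at most $\zeta/\delta=\kappa^2/4$, so $\mu(f\ge0)\ge\kappa^2/4$. On $\{F\ge\zeta\}$ we have $a_J\ge\zeta^s$, and so $P_T\ge a_JU\ge\delta\zeta^s\mu$. Finally,

$$
n\,\delta\zeta^s\ge\delta\,n^{(2k+1)/(2k+2)}\ge\delta\,p^{k+1/2}.
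$$

Lemma 12 applies with $Q=U$. ∎

*Proof of part 2.* Run Algorithm 1 on the selection rule $a$. Let $J$ be the set of constant features, and let $q_0=(\delta/2)^C$ be the bound in Lemma 1. Every atom of $Q$ has mass at most $(1-q_0)^{p-|J|}\le2^{-q_0(p-|J|)}$. Therefore

$$
P\ge aU\ge\lambda\,aQ,\qquad\text{where }\lambda=2^{-p+q_0(p-|J|)}.
$$

If $n\ge2^{(1-q_0/2)p}$, then $n\lambda/p^k\to\infty$. By Proposition 2, Lemma 12 applies with $\mu$ the marginal of $aQ$ on the free features. ∎

## Appendix D. Proof of Theorem 9

Let $m=\lceil4/\varepsilon\rceil$. Choose $0<\gamma\le1/(4m)$ so that the binary entropy of $\gamma$ is at most $\varepsilon/2$ bits. Write $s_I(x)=\sum_{j\in I}x_j$, and accept $x$ exactly when

$$
|s_{[p]}(x)|\le\tfrac12\sqrt{\gamma p}. \tag{6}
$$

By the central limit theorem, the acceptance rate is at least some $\delta=\delta_\varepsilon>0$ for large $p$. In particular, $P\le U/\delta$.

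Suppose that weights $w_i$ on the observations $x_i$ define a distribution $\nu$ that balances $T$ to order two, and let $d=|J|=p-|T|$. The high-probability events below do not depend on $T$ or on the weights.

*The bound of order $\sqrt p$.* A Hamming ball of radius $\gamma p$ has $P$-mass at most $2^{-p+\varepsilon p/2}/\delta$. The probability that some such ball contains $m$ observations is therefore at most

$$
2^p\big(2^{-\varepsilon p/2}/\delta\big)^m\le2^{-p}\delta^{-m}\to0 .
$$

Assume that no ball does. We may also assume $d\le\gamma p/3$, since otherwise the bound holds. Let $z$ be a vector of most likely values under $\nu$, and let $\Lambda=\sum_{l\in T}\nu(X_l\ne z_l)$.

Suppose that $\Lambda\le\gamma p/3$, and fix $j\in T$. By pairwise independence, the expected distance from $X$ to $z$ given $X_j\ne z_j$ is at most $1+\Lambda+d\le\gamma p$. So some observation within distance $\gamma p$ of $z$ differs from $z$ at $j$. There are fewer than $m$ observations within this distance, and each differs from $z$ in at most $\gamma p$ places. Hence $|T|\le m\gamma p\le p/4$, which contradicts $d\le\gamma p/3$.

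Thus $\Lambda>\gamma p/3$, and $\operatorname{Var}s_T\ge2\Lambda>2\gamma p/3$. By (6), $|s_T|\le\frac12\sqrt{\gamma p}+d$. It follows that $d\ge0.3\sqrt{\gamma p}$.

*The bound of order $p/\log n$.* We may assume $\log n\le\sqrt p$, since otherwise the first bound is the larger one. We may also assume $d\le p/10$. By Hoeffding's inequality, $\langle x_i,x_{i'}\rangle\le p/10$ for all $i\ne i'$, except with probability at most $n^2\delta^{-2}e^{-p/200}$. On this event the inner products restricted to $T$ satisfy

$$
\langle x_i,x_{i'}\rangle_T\le0.2p\quad(i\ne i'),\qquad\langle x_i,x_i\rangle_T=|T|\ge0.9p .
$$

Let $V=\sum_{j\in T}\operatorname{Var}X_j$. Pairwise independence gives $\operatorname{Var}\langle x_i,X\rangle_T=V$ for each $i$. Hence

$$
w_i(1-w_i)(0.7p)^2\le V\le\sum_{j\in T}E_\nu(X_j-x_{ij})^2\le4p(1-w_i).
$$

The kept features are non-constant, so $w_i<1$, and we obtain $w_i\le9/p$. Consequently, for large $p$,

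$$
\operatorname{Var}s_T=V=|T|-\sum_{i,i'}w_iw_{i'}\langle x_i,x_{i'}\rangle_T\ge0.9p-9-0.2p\ge0.64p .
$$

The right side of (6) is at most $\sqrt p/4$. The triangle inequality in $L^2(\nu)$ then gives

$$
\sum_iw_i\,s_J(x_i)^2\ge p/4. \tag{7}
$$

Let $h=\lfloor p/9\rfloor$. Since $w_i\le1/h$, the left side of (7) is at most the average of the $h$ largest values of $s_J(x_i)^2$.

For every nonempty $J$, the sub-Gaussian bound for sums of signs gives $E_P\exp\big(s_J^2/(4|J|)\big)\le\sqrt2/\delta$. Apply Markov's inequality and a union bound over at most $2^p$ sets $J$ and $n^h$ sets $I$ of $h$ observations. With probability at least $1-(2/e)^p$, all of them satisfy

$$
\sum_{i\in I}\frac{s_J(x_i)^2}{4|J|}\le p+h\log\frac{\sqrt2\,n}\delta .
$$

For large $p$ we have $p/h\le10$. Together with (7), this gives

$$
\frac p4\le4d\Big(10+\log\frac{\sqrt2\,n}{\delta}\Big),
$$

so $d\ge c_\varepsilon\,p/\log n$. Combining the two bounds and decreasing $c_\varepsilon$ proves the theorem. ∎
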